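# On the exact trade-off between loss functions in multi-label classification

Claude

*Autonomous unpublished manuscript*

**Abstract** For $m\ge4$ labels, the Hamming loss minimizer is known to have worst-case subset 0/1 regret $1/2$, and the subset 0/1 loss minimizer to have worst-case Hamming regret $(m-2)/(m+2)$. These bounds concern two particular classifiers, taken one at a time. We strengthen them in three steps. First, we determine the exact set of values that the two regrets can take together. Second, we study the trade-off available to an arbitrary classifier, a curve whose endpoints are the two known bounds. We compute it exactly outside an interval of length $O(\log m/m)$, and up to $O(\log^2m/m^2)$ inside it. The best regret that can be guaranteed for both losses tends to $1/3$, or to $3-2\sqrt2$ with randomization. Third, we show that a single classifier has regret at most $1/3$ for all concave functions of the Hamming loss simultaneously. The constant is optimal, and the bound holds with any metric in place of the Hamming loss.

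**Keywords** Multi-label classification · Loss functions · Regret · Pareto front

## 1 Introduction

In single-label classification, a prediction is either right or wrong. In *multi-label classification* (MLC) it can be partly right, and loss functions differ in how much credit they give for this. The Hamming loss counts wrong labels, whereas the subset 0/1 loss only registers whether any label is wrong. When the labels are conditionally dependent, the two losses may call for different predictions.

Dembczyński et al. (2010, 2012) measured this difference by computing the worst-case regret of each risk minimizer under the other loss. Both values are large, which they took as an indication that one classifier cannot serve both losses. Several questions are not answered by their bounds:

- The worst cases arise from different distributions. How large can the two regrets be on the same problem?
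- A classifier need not minimize either loss. What is the best compromise among *all* classifiers?
- Many losses lie between the two extremes. How much harder is it to do well on all of them?

This paper addresses these questions at the population level. After fixing notation in Sect. 2, we determine the joint range of the two regrets in Sect. 3. Arbitrary classifiers are treated in Sect. 4, and the intermediate losses in Sect. 5. Section 6 discusses related results, and Sect. 7 concludes with what remains open. The longer proofs are collected in the Appendix.

## 2 Multi-label losses and regret

Let $(\mathbf X,\mathbf Y)$ have distribution $\mathbf P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{0,1\}^m$ and $m\ge4$. A classifier is a measurable map $\mathbf h:\mathcal X\to\mathcal Y$. Its regret for a loss $L$ is

$$r_L(\mathbf h)=\mathbb E\,L(\mathbf Y,\mathbf h(\mathbf X))-\min_{\mathbf g}\mathbb E\,L(\mathbf Y,\mathbf g(\mathbf X)).$$

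We write $r_H$ and $r_s$ for the regrets under

$$L_H(\mathbf y,\mathbf h)=\frac1m\sum_{i=1}^m[\![y_i\ne h_i]\!],\qquad L_s(\mathbf y,\mathbf h)=[\![\mathbf y\ne\mathbf h]\!].$$

The corresponding risk minimizers $\mathbf h_H^*$ and $\mathbf h_s^*$ return the marginal modes and the joint mode of $\mathbf P(\cdot\,|\,\mathbf x)$. Propositions 4 and 5 of Dembczyński et al. (2012) state that

$$\sup_{\mathbf P}r_s(\mathbf h_H^*)=\frac12,\qquad \sup_{\mathbf P}r_H(\mathbf h_s^*)=\frac{m-2}{m+2}.\tag{1}$$

We allow ties to be broken arbitrarily. This does not affect (1), because adding a little mass to a minimizer makes it unique.

Suprema over $\mathbf P$ range over all instance spaces. A regret is the average of the conditional regrets given $\mathbf x$, so it suffices to prove upper bounds for a single instance. In that case we suppress $\mathbf x$. We write $\mathbf 0$, $\mathbf 1$ and $\mathbf e_i$ for the zero, all-ones and unit vectors, and $x_+=\max\{x,0\}$.

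## 3 Joint regret of the two risk minimizers

Put $A=r_H(\mathbf h_s^*)$ and $B=r_s(\mathbf h_H^*)$. The bounds (1) confine $(B,A)$ to a rectangle. Our first result gives the part of the rectangle that occurs (see the Appendix for the proof).

**Theorem 1** *The set of attainable pairs $(B,A)$ is the convex hull $\Pi_m$ of the origin and*

$$v_0=\Big(0,\frac{m-2}{m+2}\Big),\quad v_1=\Big(\frac1{m+1},\frac{m-3}{m+1}\Big),\quad v_2=\Big(\frac14,\frac{m-2}{2m}\Big),\quad v_3=\Big(\frac12,0\Big).$$

*The pairs attained with unique risk minimizers are dense in $\Pi_m$.*

For $m\ge6$ the region is a pentagon, while for $m=4,5$ the point $v_1$ is redundant. Projecting $\Pi_m$ on the two axes gives (1). Checking the five generating points also gives

$$A\le\frac{m-2}{m}\,(1-2B).\tag{2}$$

In particular, on a problem where $\mathbf h_H^*$ is close to its worst case, $\mathbf h_s^*$ is nearly optimal for both losses.

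## 4 The trade-off for arbitrary classifiers

### 4.1 Deterministic classifiers

Suppose that a subset 0/1 regret of $b$ is acceptable. We ask how small the Hamming regret can then be made.

**Definition 1** For $0\le b\le1/2$, the *trade-off function* is

$$\Phi_m(b)=\sup_{\mathbf P}\ \inf\{r_H(\mathbf h):r_s(\mathbf h)\le b\}.$$

The bounds (1) describe the endpoints of this curve: it starts at $(m-2)/(m+2)$ and first vanishes at $b=1/2$. To describe the rest, define for $t=1,\dots,m$

$$N_t=2^{m-t}\max\Big\{1,\frac{t}{2^{m-t}+1}\Big\},\qquad g_t(b)=t\,\frac{N_t(1-2b)-1}{N_t+1},$$

and let $G_m(b)=\frac1m\max_t g_t(b)$. The next theorem and its corollary are proved in the Appendix.

**Theorem 2** *Let $k=\lceil2\log_2m\rceil$ and $0\le b\le1/2$.*

1. *If $(m-k)(1-2b)\ge k$, then $\Phi_m(b)=G_m(b)$.*
2. *If $b\ge\frac{m-2}{2m-3}$, then $\Phi_m(b)=\frac{m-2}m(1-2b)$.*
3. *In all cases,*
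$$G_m(b)\le\Phi_m(b)\le\min\Big\{G_m(b)+\frac{2k^2}{m^2},\ \frac{m-2}m(1-2b)\Big\}.$$

As $m$ grows, $\Phi_m(b)$ tends to $1-2b$. Treating both losses alike leads to the minimax regret

$$\rho_m=\sup_{\mathbf P}\inf_{\mathbf h}\max\{r_H(\mathbf h),r_s(\mathbf h)\}.$$

**Corollary 1** *For every $m\ge4$,*

$$\frac{(m-1)(2m-5)}{6m^2-7m+4}\le\rho_m\le\frac{m-2}{3m-4}.$$

*The lower bound is an equality for all $m\ge48$. In particular, $\rho_m\to1/3$.*

Thus the conflict suggested by (1) affects every classifier. Its asymptotic size is $1/3$, compared with $1/2$ and $1$ for the two risk minimizers.

### 4.2 Randomized classifiers

If a classifier may toss a coin, and regrets are averaged over the toss, the limiting front $r_H+2r_s=1$ improves to $\sqrt{r_H}+\sqrt{2r_s}=1$.

**Proposition 1** *Let $0\le\alpha\le1$. For every $\mathbf P$, some randomized classifier satisfies*

$$r_H\le\frac{m-2}m\,\alpha^2\qquad\text{and}\qquad r_s\le\frac{(1-\alpha)^2}2.$$

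*For some $\mathbf P$, every randomized classifier satisfies $r_H\ge\alpha^2-2/m$ or $r_s\ge(1-\alpha)^2/2-1/m$.*

*Proof* Let $a=mA/(m-2)$, so that $2B\le1-a$ by (2). If $a\le\alpha^2$, use $\mathbf h_s^*$. Otherwise use $\mathbf h_s^*$ with probability $\alpha^2/a$ and $\mathbf h_H^*$ with the remaining probability. The Hamming regret is as claimed, and

$$2r_s\le(1-\alpha^2/a)(1-a)=1+\alpha^2-(a+\alpha^2/a)\le(1-\alpha)^2.$$

For the converse, take one instance, with mass $p=(1-\alpha)/2$ on $\mathbf 1$ and $(1-p)/m$ on each $\mathbf e_i$. Comparison with $\mathbf 0$ gives $r_H(\mathbf 1)\ge\alpha-2/m$. Every other prediction has $r_s\ge p-1/m$. If $\mathbf 1$ is predicted with probability at least $\alpha$, the first alternative holds. Otherwise the second one does. □

Taking $\alpha=\sqrt2-1$ shows that the randomized minimax regret is $3-2\sqrt2+O(1/m)$.

If the distribution of $\mathbf X$ has no atoms, a partition of $\mathcal X$ can replace the coin (Dvoretzky et al. 1951). For such problems, Proposition 1 describes the averaged regrets of deterministic classifiers too, while Theorem 2 describes what can be guaranteed at every instance.

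## 5 One classifier for all concave losses

We now pass from two losses to a whole family. Let $d$ be any metric on $\mathcal Y$ with values in $[0,1]$, such as the Hamming loss, a weighted Hamming loss or the Jaccard distance.

**Definition 2** A loss is *concave in $d$* if it has the form $L=\varphi\circ d$, where $\varphi:[0,1]\to[0,1]$ is concave and non-decreasing with $\varphi(0)=0$.

The family contains $d$ itself and, through $\varphi(x)=[\![x>0]\!]$, the subset 0/1 loss. For $d=L_H$ it contains the losses $1-v(1-L_H)$ of Hüllermeier et al. (2020) whenever $v$ is convex. An example is the subset 0/1 loss averaged over all label subsets of a given size.

One might expect the minimax regret to grow when all these losses have to be controlled. The next result shows that, in the limit of many labels, it does not (see the Appendix for the proof).

**Theorem 3** *For every such metric $d$, every $\mathbf P$ and every $0\le b\le1/2$, there is a deterministic classifier $\mathbf h$ with*

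$$r_s(\mathbf h)\le b,\qquad r_d(\mathbf h)\le1-2b,$$

*and*

$$r_L(\mathbf h)\le\max\{b,1-2b\}\quad\text{for every loss $L$ concave in $d$.}$$

*In particular, one classifier has regret at most $1/3$ for all these losses.*

By Theorem 2 and Corollary 1, neither $1-2b$ nor $1/3$ can be replaced by a smaller constant independent of $m$, even if only $L_H$ and $L_s$ are considered.

The classifier for $b=1/3$ is explicit. At scale $\sigma$, give a prediction $\mathbf h$ the score

$$U_\sigma(\mathbf h)=\mathbb E\big[(1-d(\mathbf Y,\mathbf h)/\sigma)_+\,\big|\,\mathbf x\big].\tag{3}$$

Let $\sigma$ increase through the positive values of $d$, ending with $\sigma=1$. At the first scale where some score exceeds $1/3$, return a prediction with the highest score. If this never happens, return the risk minimizer for $d$. We make no claim that these maximizations can be done efficiently.

Concavity cannot be weakened to monotonicity.

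*Example 1* Let $L=[\![L_H>1/m]\!]$. Put mass $1/2$ on $\mathbf e_1$ and spread the rest evenly over $\mathbf e_2,\dots,\mathbf e_m$. The prediction $\mathbf 0$ has zero risk for $L$, so $r_L(\mathbf e_1)=1/2$. Every other prediction has $r_s\ge\frac12-\frac1{2(m-1)}$, which exceeds $1/3$ for $m\ge5$.

## 6 Related results

*Regret of one risk minimizer under another loss.* The closest work is that of Dembczyński et al. (2010, 2012). We use their second bound in the proof of Theorem 1, and we adopt their parametrization by the number $t$ of labels on which the minimizers disagree. The values $g_t(0)/m$ are those of their linear programs, and our lower bound $G_m$ comes from adding mass to the mode of their extremal distributions. Waegeman et al. (2014) carried out a similar analysis for the F-measure. De Waele et al. (2026) bound regrets between the mode and similarity-based decisions in terms of the mode probability and the similarities among candidates, and they observe a Pareto front experimentally. These bounds concern specified decision rules, whereas Sects. 4 and 5 optimize over all rules.

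*Learning guarantees.* Wu and Zhu (2020) prove generalization bounds for both losses in terms of empirical surrogate risks. Mao et al. (2024) construct consistent surrogates for a given multi-label loss. These results concern learning, while the lower bounds above hold even when $\mathbf P$ is known.

*Simultaneous approximation.* Reducing concave costs to truncated linear ones is a standard device in network design (Goel and Estrin 2005; Goel and Post 2012), and we borrow it for Theorem 3. Han et al. (2022) choose one point of a metric space that approximates several $\ell$-centrum objectives. Their objectives differ from ours, and their guarantees are multiplicative.

## 7 Conclusions

We have extended the two bounds (1) to a description of the trade-off behind them:

- The regrets of the two risk minimizers range over an explicit polygon.
- With many labels, the best guarantees lie on $r_H+2r_s=1$ for deterministic classifiers, and on $\sqrt{r_H}+\sqrt{2r_s}=1$ for randomized ones.
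- Every point of the limiting deterministic front can be guaranteed without exceeding the larger of its two coordinates on any concave loss.

Some questions remain open. We have not determined $\Phi_m$ exactly between the two ranges of Theorem 2, nor $\rho_m$ for $m<48$, and the randomized front is known only up to $O(1/m)$. For randomized classifiers and all concave losses, our results place the optimal constant between $3-2\sqrt2$ and $1/3$.

## Appendix

In the first two proofs we flip and permute labels so that $\mathbf h_H^*=\mathbf 0$ and $\mathbf h_s^*=\mathbf z_t$, the vector of $t$ ones followed by $j=m-t$ zeros. Put $M=2^j$ and $W(\mathbf y)=\sum_{i\le t}y_i$. There are $M$ vectors with $W=0$ and $tM$ with $W=1$. For any distribution,

$$m\,\mathbb E[L_H(\mathbf Y,\mathbf z_t)-L_H(\mathbf Y,\mathbf 0)]=\mathbb E[t-2W(\mathbf Y)].\tag{4}$$

**Theorem 1** *The attainable pairs $(B,A)$ form the polygon $\Pi_m$, and those attained with unique minimizers are dense in it.*

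*Proof* We begin with attainability. Consider the uniform distributions on the following sets:

| Point | Support | Chosen mode |
|---|---|---|
| $v_0$ | $\mathbf 1,\mathbf 0,\mathbf e_1,\dots,\mathbf e_m$ | $\mathbf 1$ |
| $v_1$ | $\mathbf 1,\mathbf e_1,\dots,\mathbf e_m$ | $\mathbf 1$ |
| $v_2$ | $\mathbf z_{m-2},\mathbf e_{m-1},\mathbf e_m,\mathbf e_{m-1}+\mathbf e_m$ | $\mathbf z_{m-2}$ |
| $v_3$ | $\mathbf e_1,\mathbf 1-\mathbf e_1$ | $\mathbf e_1$ |

In each case $\mathbf 0$ minimizes the Hamming risk, and (4) gives the stated point. Both minimizers become unique if we add a small mass $\delta$ to the chosen mode, add $2\delta$ to $\mathbf 0$ in the last case, and renormalize. A point mass gives the origin. Using these five distributions at five instances gives every convex combination.

For the converse, by convexity it suffices to treat one instance. We may assume $t\ge1$. Let $\Pi^-$ be the convex set of points in or vertically below $\Pi_m$. As $A\ge0$, it is enough to show $(B,A)\in\Pi^-$.

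The expressions $B=\mathbf P(\mathbf z_t)-\mathbf P(\mathbf 0)$ and $A=\mathbb E[t-2W]/m$ are linear in $\mathbf P$. Moreover, $\mathbf P$ is a mixture of the uniform distributions on its non-empty upper level sets, all of which contain $\mathbf z_t$ (cf. Montúfar and Rauh 2015). Let $S$ be such a set, let $n=|S|$, and let $(B_S,A_S)$ be the values of the two linear expressions at the uniform distribution on $S$.

If $\mathbf 0\in S$, then $B_S=0$. Since $\mathbf z_t$ is a mode, (1) and (4) give $A_S\le(m-2)/(m+2)$, so the point lies in $\Pi^-$.

If $\mathbf 0\notin S$, then $B_S=1/n$. Put $C=m(n-2)-mnA_S$. Among the $n-1$ elements of $S\setminus\{\mathbf z_t\}$, at most $M-1$ have $W=0$, and at most $(t+1)M-1$ have $W\le1$. Hence

$$C=j(n-2)+2\sum_{\mathbf y\in S\setminus\{\mathbf z_t\}}W(\mathbf y)\ \ge\ j(n-2)+2(n-M)_++2\big(n-(t+1)M\big)_+.\tag{5}$$

We distinguish three ranges of $n\ge2$.

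*Range $2\le n\le4$.* For $j=0$, $j=1$ and $j\ge2$ alike, (5) gives $C\ge2(n-2)$. This says that $(B_S,A_S)$ is on or below the segment $v_2v_3$.

*Range $5\le n\le m+1$.* For $j=0,1,2$ and $j\ge3$, (5) is at least $2n-2$, $3n-6$, $4n-12$ and $3n-6$, respectively. Thus $C\ge2n-2$, that is,

$$mA_S\le m(1-2B_S)-2(1-B_S).$$

The boundary line passes through $v_1$ and below $v_2$. The point is therefore on or below the segment $v_1v_2$.

*Range $n>m+1$.* The point is on or below the segment $v_0v_1$ exactly when

$$C\ge\Lambda(n):=2m+\frac{4m}{m+2}(n-m-1).$$

Note that $\Lambda(n)\le4n-2m-4$. For $j=0,2,3$ and $j\ge4$, (5) is at least $4n-2m-4$, $4n-12$, $4n-14$ and $4n-8$, respectively. This settles these cases except for $j=3$, $m=4$, where $\Lambda(n)=\frac83(n-2)\le C$.

For $j=1$, (5) reads $C\ge3(n-2)+2(n-2m)_+$. This bound is at least $\Lambda(n)$ at $n=m+1$ and at $n=2m$, since $3m-3\ge2m$ and $6m-6\ge6m^2/(m+2)$. It is linear in between and has slope $5$ afterwards, so it dominates $\Lambda$ throughout.

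Only $S=\{\mathbf z_t\}$ remains, which gives the point $\xi=(1,-t/m)$. All the points $(B_S,A_S)$, including $\xi$, satisfy $mA_S\le t(1-2B_S)$. So does their mixture $(B,A)$, whence $B\le1/2$. Now $(B,A)$ lies on a segment from $\xi$ to a point $\xi'\in\Pi^-$ that is a mixture of the other points. By the same inequality, this segment meets the line $B=1/2$ at a height of at most $0$, hence in $\Pi^-$. The pair $(B,A)$ lies between that intersection and $\xi'$, so it belongs to $\Pi^-$. □

**Theorem 2** *The function $\Phi_m(b)$ equals $G_m(b)$ if $(m-k)(1-2b)\ge k$, and equals $\frac{m-2}m(1-2b)$ if $b\ge\frac{m-2}{2m-3}$. It is always at least $G_m(b)$, and at most both $G_m(b)+2k^2/m^2$ and $\frac{m-2}m(1-2b)$.*

*Proof* Write $\varepsilon=1-2b$ and $G=G_m(b)$. Call a prediction *admissible* if its subset 0/1 regret is at most $b$.

*Lower bound.* Fix $t$ and $b'\in(b,1)$. Let $S=\{W=0\}$ if $t\le M+1$, and $S=\{W\le1\}$ otherwise. Put mass $q=(1-b')/(|S|+1)$ on each element of $S$, and mass $q+b'$ on $\mathbf z_t\notin S$. Then $\mathbf z_t$ is the only admissible prediction. By (4), $m\,r_H(\mathbf z_t)$ is at least

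$$t\,\frac{M(1-2b')-1}{M+1}\qquad\text{or}\qquad t\,\frac{tM(1-2b')-M-1}{tM+M+1},$$

respectively. In both cases this is $g_t(b')$. Letting $b'\downarrow b$ gives $\Phi_m(b)\ge G$.

*Linear upper bound.* If $\mathbf h_H^*$ is admissible, use it. Otherwise $B>b$, and (2) gives $r_H(\mathbf h_s^*)\le\frac{m-2}m\varepsilon$.

*Part 2.* We may assume $b<1/2$. Take $p\in(b,1/2)$, and put mass $p$ on $\mathbf z_{m-2}$ and $(1-p)/2$ on each of $\mathbf e_{m-1}$ and $\mathbf e_m$. No prediction outside the support is admissible. The Hamming regrets of the three support points are $(m-2)(1-2p)/m$, $p/m$ and $p/m$. The first is the smallest, because $p\ge(m-2)/(2m-3)$. Letting $p\downarrow b$ matches the linear upper bound.

*Part 1.* We have $4\le k\le m$. For $t=m-k+1$ we have $N_t\ge2^{k-1}\ge m^2/2$, so for every $b$

$$mG\ge t\varepsilon-\frac{t(1+\varepsilon)}{N_t+1}\ge(m-k+1)\varepsilon-\frac4m.\tag{6}$$

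Assume $(m-k)\varepsilon\ge k$. Then $\varepsilon\ge4/m$, and (6) yields

$$mG\ge(m-k)\varepsilon\ge k.\tag{7}$$

Suppose that, for some distribution, every admissible prediction has Hamming regret above $G$. Normalize the labels as above, and let $p=\mathbf P(\mathbf z_t)$ and $q=p-b$. A prediction is admissible exactly when its probability is at least $q$. Since $\mathbf 0$ is not admissible, $q>0$ and $t\ge1$. We will show $r_H(\mathbf z_t)\le G$, which is a contradiction.

If $j\ge k$, then (4) and (7) give $m\,r_H(\mathbf z_t)\le t(1-2p)\le(m-k)\varepsilon\le mG$.

Now let $j<k$, so that $t\ge2$. A vector $\mathbf y$ with $W(\mathbf y)\le1$ has at most $k$ ones, so $r_H(\mathbf y)\le k/m\le G$. It is therefore not admissible, and $\mathbf P(\mathbf y)<q$. Put $N=N_t$ and $V=t(N-1)/(N+1)$. From $N\ge t/2$ we get $V>t-4$, so $t-2W-V<0$ whenever $W\ge2$. Discarding these terms, except that of $\mathbf z_t$, gives

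$$\begin{aligned}
m\,r_H(\mathbf z_t)-V&=\mathbb E[t-2W-V]\\
&\le-(q+b)(t+V)+qM\big[(t-V)+t(t-2-V)_+\big]\\
&=-b(t+V)+\frac{2tq}{N+1}\big[M-N+M(t-1-N)_+\big].
\end{aligned}$$

The last bracket vanishes. Indeed, if $t\le M+1$, then $N=M\ge t-1$. If $t>M+1$, then $N=tM/(M+1)<t-1$, and the bracket is $tM-(M+1)N=0$. Consequently,

$$m\,r_H(\mathbf z_t)\le V-b(t+V)=g_t(b)\le mG.$$

*Part 3.* It remains to bound $\Phi_m(b)-G$ when $(m-k)\varepsilon<k$. In this case $\varepsilon<2k/m$. The linear upper bound and (6) give

$$m(\Phi_m(b)-G)\le(k-3)\varepsilon+4/m\le2k^2/m.\qquad\square$$

**Corollary 1** *With $\beta=\frac{(m-1)(2m-5)}{6m^2-7m+4}$, we have $\beta\le\rho_m\le\frac{m-2}{3m-4}$, and $\rho_m=\beta$ for $m\ge48$.*

*Proof* By definition, $\Phi_m(b)>b$ implies $\rho_m\ge b$, and $\Phi_m(b)\le b$ implies $\rho_m\le b$. The upper bound is the solution of $\frac{m-2}m(1-2b)=b$. Since $N_{m-1}=2(m-1)/3$, the number $\beta$ solves $g_{m-1}(b)=mb$. Hence $\Phi_m(b)>b$ for all $b<\beta$, which gives the lower bound.

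Let $m\ge48$. Then $m\ge4k$ and $3/10\le\beta\le1/3$, so Part 1 of Theorem 2 applies at $\beta$. It remains to show that $t=m-1$ maximizes $g_t(\beta)$. Put $\varepsilon=1-2\beta$, $\theta=\varepsilon/(1+\varepsilon)\in[1/4,2/7]$ and $c_t=t/(N_t+1)$. Then

$$g_t(\beta)=m\varepsilon-(1+\varepsilon)(j\theta+c_t).$$

We therefore need $(j-1)\theta+c_t\ge c_{m-1}=\frac32-\frac9{4m+2}$ for all $j\ne1$.

- For $j=0$, we have $c_t=2m/(m+2)>3/2+2/7$.
- For $j=2$, we have $c_t=\frac54-\frac{25}{16m-12}\ge c_{m-1}-\frac14$.
- For $3\le j\le5$, we have $t>2^j+1$, so $c_t>1$.
- For $j=6$, we have $c_t\ge42/65>1/4$.
- For $j\ge7$, we have $(j-1)\theta\ge3/2$.

Thus $\Phi_m(\beta)=\beta$. □

The proof of Theorem 3 rests on two lemmas about the scores (3). Write $u_\sigma(x)=(1-x/\sigma)_+$ and $p_\sigma=\max_{\mathbf h}U_\sigma(\mathbf h)$. We call $p_\sigma-U_\sigma(\mathbf h)$ the *regret at scale $\sigma$*. It is the regret for the loss $\min\{1,d/\sigma\}$.

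**Lemma 1** *Let $D=d(\mathbf h,\mathbf g)>0$ and $\delta=\min\{1,D/\sigma\}$. Define $w$ by $\mathbb E[d(\mathbf Y,\mathbf h)-d(\mathbf Y,\mathbf g)]=D(1-2w)$. Then*

$$U_\sigma(\mathbf h)\le w+(1-\delta)U_\sigma(\mathbf g),\tag{8}$$

$$U_\sigma(\mathbf h)-U_\sigma(\mathbf g)\le\delta w.\tag{9}$$

*Proof* Let $x=d(\mathbf Y,\mathbf h)$, $x'=d(\mathbf Y,\mathbf g)$ and $\psi=(D+x'-x)/(2D)$, so that $w=\mathbb E\psi$. The triangle inequality gives

$$0\le\psi\le1,\qquad x\ge D(1-\psi),\qquad x'\ge D\psi.$$

We prove both inequalities pointwise. If $D\ge\sigma$, then $u_\sigma(x)\le u_D(x)\le\psi$, which implies both.

Let $D<\sigma$. For (9), note that

$$u_\sigma(x)-u_\sigma(x')\le(x'-x)_+/\sigma=\delta(2\psi-1)_+\le\delta\psi.$$

The pointwise form of (8) is trivial when $x\ge\sigma$. When $x<\sigma$,

$$u_\sigma(x)-(1-\delta)u_\sigma(x')\le\frac{x'-x}\sigma+\delta\Big(1-\frac{x'}\sigma\Big)\le\delta(2\psi-1)+\delta(1-\delta\psi)=(2\delta-\delta^2)\psi\le\psi.\qquad\square$$

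**Lemma 2** *If $\mathbf h$ maximizes $U_\sigma$, then its regret at every scale $\tau>\sigma$ is at most $\max\{1-2p_\sigma,\ (1-p_\sigma)/2\}$.*

*Proof* Fix $\mathbf g\ne\mathbf h$, and let $D,x,x'$ be as above.

If $D\ge\sigma$, apply (8) to the metric $\min\{d,\tau\}$, which has the same scores at scale $\sigma$. Here $\delta=1$, so the corresponding $w$ is at least $p_\sigma$. Hence

$$U_\tau(\mathbf g)-U_\tau(\mathbf h)=\frac{\min\{D,\tau\}}\tau(1-2w)\le(1-2p_\sigma)_+.$$

If $D<\sigma$, let $f(x)=\min\{x,\tau\}-\min\{x,\sigma\}$. This function is 1-Lipschitz, vanishes on $[0,\sigma]$, and takes values in $[0,\tau-\sigma]$. Therefore

$$f(x)-f(x')\le\min\{\sigma,\tau-\sigma\}\,[\![x>\sigma]\!]\le\frac\tau2\,[\![x>\sigma]\!].$$

Optimality of $\mathbf h$ gives $\mathbb E\min\{x,\sigma\}\le\mathbb E\min\{x',\sigma\}$. Also $\mathbf P(x>\sigma)\le1-p_\sigma$. Thus

$$\tau\big(U_\tau(\mathbf g)-U_\tau(\mathbf h)\big)\le\mathbb E[f(x)-f(x')]\le\frac\tau2(1-p_\sigma).\qquad\square$$

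**Theorem 3** *For $0\le b\le1/2$, some classifier has $r_s\le b$, $r_d\le1-2b$, and $r_L\le\max\{b,1-2b\}$ for every $L$ concave in $d$.*

*Proof* Let the scales $\sigma_1<\dots<\sigma_n=1$ be the positive values of $d$ together with $1$, and put $\sigma_0=0$. The regret at scale $\sigma_1$ is $r_s$, and the regret at scale $1$ is $r_d$.

For $\varphi$ as in Definition 2, let $a_i$ be the slope of its chord over $[\sigma_{i-1},\sigma_i]$, and put $a_{n+1}=0$. At each $x\in\{\sigma_0,\dots,\sigma_n\}$,

$$\varphi(x)=\sum_{i=1}^n\lambda_i\min\{1,x/\sigma_i\},\qquad\lambda_i=\sigma_i(a_i-a_{i+1})\ge0.$$

Here $\sum_i\lambda_i=\varphi(1)\le1$. The regret for $\varphi\circ d$ is therefore at most the largest regret at any scale, and it suffices to control those.

Let $\mathbf o$ be a risk minimizer for $d$. If its regret is at most $b$ at every scale, then $\mathbf o$ has all the required properties. Otherwise there are a scale $\tau$ and a prediction $\mathbf g$ with

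$$U_\tau(\mathbf g)-U_\tau(\mathbf o)>b.\tag{10}$$

Let $\sigma\le\tau$ be the smallest scale with $p_\sigma>b$, and let $\mathbf h$ maximize $U_\sigma$. Its regret is zero at scale $\sigma$. At smaller scales its regret is at most $b$, because no score exceeds $b$ there. In particular, $r_s(\mathbf h)\le b$. At larger scales, Lemma 2 bounds the regret by

$$\max\{1-2b,(1-b)/2\}\le\max\{b,1-2b\},$$

since $(1-b)/2$ is the mean of $b$ and $1-2b$. For $b\le1/3$ this completes the proof. These bounds use only the existence of $\sigma$, so they also justify the rule stated in Sect. 5.

For $b>1/3$ we must still show $r_d(\mathbf h)\le2\eta$, where $\eta=1/2-b$. We draw two consequences from (10).

First, $0\le\min\{1,x/\tau\}-x\le1-\tau$ on $[0,1]$. As $\mathbf o$ is optimal for $d$, the left side of (10) is at most $1-\tau$. Hence $\sigma\le\tau<2/3$.

Second, apply Lemma 1 to the pair $(\mathbf g,\mathbf o)$ at scale $\tau$, with parameters $w'$ and $\delta'$. Optimality of $\mathbf o$ gives $w'\le1/2$. By (9) and (10), $\delta'>2b>2/3$. By (8) and (10), $b<1/2-\delta'U_\tau(\mathbf o)$. Since scores are non-decreasing in the scale,

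$$U_\sigma(\mathbf o)\le U_\tau(\mathbf o)\le3\eta/2.$$

If $\mathbf h=\mathbf o$, there is nothing left to prove. Otherwise apply (8) to $(\mathbf h,\mathbf o)$ at scale $\sigma$, with parameters $D$, $w$ and $\delta$. It gives $w\ge b-\frac32(1-\delta)\eta$, so

$$r_d(\mathbf h)=D(1-2w)\le D(5-3\delta)\eta.$$

If $\delta=1$, this is at most $2\eta$. If $\delta<1$, then $D=\delta\sigma\le2\delta/3$, and

$$r_d(\mathbf h)\le\tfrac23\,\delta(5-3\delta)\,\eta\le\tfrac{25}{18}\,\eta\le2\eta.\qquad\square$$

## References

De Waele, G., Wydmuch, M., Dembczyński, K., Kotłowski, W., & Waegeman, W. (2026). On objective mismatch in molecular retrieval from tandem mass spectrometry. arXiv:2602.16507.

Dembczyński, K., Waegeman, W., Cheng, W., & Hüllermeier, E. (2010). Regret analysis for performance metrics in multi-label classification: The case of Hamming and subset zero-one loss. In *ECML/PKDD 2010*.

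Dembczyński, K., Waegeman, W., Cheng, W., & Hüllermeier, E. (2012). On label dependence and loss minimization in multi-label classification. *Machine Learning*, *88*, 5–45.

Dvoretzky, A., Wald, A., & Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, *22*, 1–21.

Goel, A., & Estrin, D. (2005). Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk. *Algorithmica*, *43*, 5–15.

Goel, A., & Post, I. (2012). One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk. *Theory of Computing*, *8*, 351–368.

Han, Y., Jerrett, C., & Anshelevich, E. (2022). Optimizing multiple simultaneous objectives for voting and facility location. arXiv:2212.03467.

Hüllermeier, E., Wever, M., Loza Mencía, E., Fürnkranz, J., & Rapp, M. (2020). A flexible class of dependence-aware multi-label loss functions. arXiv:2011.00792.

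Mao, A., Mohri, M., & Zhong, Y. (2024). Multi-label learning with stronger consistency guarantees. arXiv:2407.13746.

Montúfar, G., & Rauh, J. (2015). Mode poset probability polytopes. arXiv:1503.00572.

Waegeman, W., Dembczyński, K., Jachnik, A., Cheng, W., & Hüllermeier, E. (2014). On the Bayes-optimality of F-measure maximizers. *Journal of Machine Learning Research*, *15*, 3513–3568.

Wu, G., & Zhu, J. (2020). Multi-label classification: Do Hamming loss and subset accuracy really conflict with each other? In *NeurIPS 2020*.
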